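# On the Complexity of the Wyner–Ziv Problem for Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time of universal Wyner–Ziv codes for individual sequences in the model of Merhav and Ziv. The alphabets are finite, the side information comes from a known memoryless channel, and the code competes with all $M$-state encoder–decoder pairs of delay at most $\log M$. The universal codes known for this model take time at least exponential in $M$.

For every fixed $\epsilon>0$, we construct a deterministic code that comes within $\epsilon$ of all these pairs, in rate and in expected distortion, on every sequence of length $n\ge M^C$. Its running time is $n(\log n)^C+2^{(\log 2M)^C}$, where $C$ depends on $\epsilon$, the channel and the distortion measure. Nearly linear time therefore suffices against $2^{(\log n)^{o(1)}}$ states, whereas exhaustive search ceases to be polynomial at about $\log n$ states. The reason is that, at fixed accuracy, $2^{{\rm poly}(\ell)}$ decoders chosen without knowledge of the source can replace the doubly exponentially many decoders of block length $\ell$.

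We also prove two converse theorems, each for a particular channel and distortion measure. The degree of this polynomial must grow without bound as $\epsilon\to0$. Under the randomized exponential time hypothesis, no polynomial-time code attains redundancy $(\log\log n)^{-3}$ against $2^{(\log\log n)^3}$ states.

## 1. Introduction

The theory of coding individual sequences with finite-state machines (FSM's) was developed by Ziv and Lempel for lossless compression [1], [2]. Ziv extended it to lossy compression [3] and to almost lossless compression with decoder side information [4]. Merhav and Ziv [5] combined distortion and side information, obtaining an individual-sequence version of the Wyner–Ziv (W–Z) problem [6]. They showed that block codes of length $\ell$ lose only $O((\log M)/\ell)$ relative to $M$-state machines, and they asked how fast $M$ may grow with the sequence length $n$.

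Their universal codes lack the property that made the Lempel–Ziv (LZ) algorithm so useful, namely speed. One code in [5] tries all $M$-state machines. The other optimizes over all block codes of length $\ell\gg\log M$, a set of size doubly exponential in $\ell$. In polynomial time, neither gets beyond $O(\log n)$ states. The LZ algorithm competes with $n^{o(1)}$ states.

To our knowledge, later work has not removed this obstacle. The universally optimal scheme of Jalali, Verdú and Weissman [7] searches over sliding-window maps, and its low-complexity variant is supported by experiments. The efficient on-line schemes of Reani and Merhav [8] compete with restricted classes, such as scalar codes. The Blahut–Arimoto algorithm for the W–Z problem [9] solves a convex program, but has variables for every map from side information to reproduction.

This last point identifies the difficulty. Without side information, a message names a reproduction vector, and there are $2^{O(\ell)}$ of these. With side information, a message names a *function* of the side information, and there are $2^{2^{\Theta(\ell)}}$ of these.

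We show that almost all of these functions are unnecessary. For a fixed memoryless channel, distortion measure and accuracy, an explicit family of $2^{{\rm poly}(\ell)}$ decoders is nearly optimal for every source on $\ell$-vectors (Theorem 1). For an erasure channel, no single polynomial works at all accuracies (Theorem 2).

This leads to our main result, Theorem 3. At fixed accuracy, and for $n$ at least a fixed power of $M$, a universal W–Z code can be designed in time quasi-polynomial in $M$ and then run in time nearly linear in $n$. It competes with $2^{(\log n)^{o(1)}}$ states in nearly linear time, and with $n^{o(1)}$ states in quasi-polynomial time.

The dependence on the accuracy is another matter. Theorem 4 exhibits a model in which, under the randomized exponential time hypothesis, polynomial-time codes cannot attain redundancy $(\log\log n)^{-3}$ against $2^{(\log\log n)^3}$ states. Against information-lossless encoders with this many states, the LZ algorithm has redundancy $O((\log\log n)^3/\log n)$ [2]. Hardness results were previously known for zero-error code design with side information [10].

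Several of our tools are borrowed. Theorem 1 rests on a decomposition lemma in the spirit of Austin [11] and Eldan and Gross [12]. Its components are polynomial images of fair bits, which recalls the connection between concentration and codings of i.i.d. processes [13]. Its proof uses inf-convolution as in [14], the Fisher-information analysis of Langevin dynamics [15], and an argument of Polyanskiy and Wu [16]. The coding scheme reveals a few random source letters, as in [17], and uses the greedy method for minimum-entropy set cover [18].

Section 2 gives the model. Section 3 treats families of decoders, and Section 4 contains the coding theorem and its computational converse. The decomposition lemma is proved in the Appendix.

## 2. Notation and Problem Formulation

Let $\mathcal X$, $\mathcal Y$ and $\hat{\mathcal X}$ be finite source, side-information and reproduction alphabets, with $|\mathcal X|=\alpha\ge2$ and $|\mathcal Y|=\beta$. Fix a discrete memoryless channel (DMC) $W$ from $\mathcal X$ to $\mathcal Y$ and a distortion measure $\rho:\mathcal X\times\hat{\mathcal X}\to[0,1]$, both with rational entries. On vectors, $\rho$ denotes the sum of the letter distortions. The sequence $x^n$ is arbitrary, and $y^n$ is the output of $W$ on input $x^n$.

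Following [5], a finite-state encoder and decoder with delay $d$ operate by

$$u_i=f(s_i,x_i),\qquad s_{i+1}=g(s_i,x_i),$$

$$\hat x_{i-d}=f'(s_i',u_i,y_i),\qquad s'_{i+1}=g'(s'_i,u_i,y_i),$$

where the $u_i$ are binary strings, possibly empty. As in [5], for every $\ell$ and every decoder state, the $\ell$-tuples of codewords that can be read from that state satisfy Kraft's inequality.

A pair $(R,\Delta)$ is *$M$-achievable for $x^n$* if there are such machines, with at most $M$ states each and $d\le\log M$, that emit at most $nR$ bits and satisfy

$$\sum_{i\le n-d}E\rho(x_i,\hat X_i)\le n\Delta.$$

Allowing a larger constant multiple of $\log M$ as the delay only replaces $M$ by a power of $M$.

A *universal code* is a pair of deterministic algorithms. Both are given $n,M,R,\Delta$, the last two as rationals with $O(\log n)$ digits. The encoder maps $x^n$ to a binary string, and the decoder maps this string and $y^n$ to $\hat x^n$. The code has *redundancy $\epsilon$ at $(n,M)$* if, whenever $(R,\Delta)$ is $M$-achievable for $x^n$, it uses at most $n(R+\epsilon)$ bits and has expected distortion at most $n(\Delta+\epsilon)$. Running times refer to a random-access machine.

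From now on, $X$ and $Y$ denote random $\ell$-vectors at the input and output of the DMC, and $QW$ is the output law when the input law is $Q$. Auxiliary variables in coding statements take finitely many values. Logarithms are to base 2, except in the Appendix.

For two laws on vectors, $\bar d$ is the least expected fraction of differing coordinates under a coupling, and $d_2$ is the least root-mean-square Euclidean distance. We use three standard inequalities [19]:

$$E_Pf\le D(P\|Q)+\log E_Q2^f, \tag{1}$$

$$\bar d(P,Q)\le\sqrt{D(P\|Q)/(2\ell)}\quad\text{for a product law }Q\quad\text{(Marton)}, \tag{2}$$

$$d_2(P,Q)^2\le2D(P\|Q)\quad\text{for a standard Gaussian }Q\quad\text{(Talagrand)}. \tag{3}$$

## 3. A Small Family of Decoders Serves Every Source

Call a law on $\mathcal Y^\ell$ *$p$-smooth* if it is a mixture of product laws whose letter probabilities are all at least $p$. Such a law is at least $p^\ell$ everywhere, and changing one letter changes its value by a factor of at most $1/p$.

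**Theorem 1.** *Fix $W$, $\rho$ and $\epsilon>0$. There are $p>0$ and $C$ such that, for every $\ell\ge C$, one can list in time $2^{\ell^C}$ a family $\mathcal L$ of pairs $(\mu,h)$, where $\mu$ is a $p$-smooth law and $h:\mathcal Y^\ell\to\hat{\mathcal X}^\ell$, with the following property.*

*For every law of $X$, every Markov chain $U_0\to X\to Y$ and every decoder $h_0$, there is a random member $U=(\mu_U,h_U)$ of $\mathcal L$ such that $U\to X\to Y$ and*

$$I(X;U)+E\log\frac{P_Y(Y)}{\mu_U(Y)}\le I(X;U_0|Y)+\epsilon\ell, \tag{4}$$

$$E\rho(X,h_U(Y))\le E\rho(X,h_0(U_0,Y))+\epsilon\ell. \tag{5}$$

The left side of (4) equals $I(X;U|Y)+E\,D(P_{Y|U}\|\mu_U)$. Restricting the $\ell$-th order W–Z problem to the decoders in $\mathcal L$ therefore costs at most $\epsilon$ per letter in rate and in distortion. The laws $\mu$ will make the gain from binning a linear function of the assignment of source vectors to decoders.

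To state the decomposition lemma, identify the output alphabet of a DMC with $\{1,\dots,B\}$. Let $\mathcal P_{\ell,k}$ be the set of laws obtained as follows. Choose $\ell$ multilinear polynomials of degree at most $k$ in $k\ell$ variables, whose coefficients lie in $[-B,B]$ and are multiples of $(2k\ell)^{-k}$. Evaluate them at a common uniform point of $\{\pm1\}^{k\ell}$, and round each value to the nearest letter. There are at most $(2k\ell)^k$ monomials, so for fixed $B$ and $k$ these laws can be tabulated in time $2^{{\rm poly}(\ell)}$.

**Lemma 1.** *For every DMC and $\delta>0$ there is $k$ with the following property. For every $\ell$ and every law of $X$, there is a Markov chain $V\to X\to Y$ such that $I(X;V|Y)\le\delta\ell$ and each $P_{Y|V=v}$ is within $\bar d$-distance $\delta$ of a member of $\mathcal P_{\ell,k}$.*

The variable $V$ may carry much information about $X$, in an arbitrarily complicated way. The lemma says that nearly all of this information is already present in $Y$, and that what remains has a short description.

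*Proof of Theorem 1.* Fix small rationals $\sigma,\delta\in(0,1/2)$. Let $Y^+$ consist of $Y$ together with the letters of $X$ at a random set of positions, each revealed independently with probability $\sigma$. This is the output of a DMC with $B=\beta(\alpha+1)$ output letters.

Apply Lemma 1 to this DMC and to each law $P_{X|U_0=u}$. Including $U_0$ in $V$, we obtain $V\to X\to Y^+$ with $I(X;V|U_0,Y^+)\le\delta\ell$, and laws $m_v\in\mathcal P_{\ell,k}$ with $\bar d(P_{Y^+|V=v},m_v)\le\delta$. The revealed letters carry at most $\sigma\ell\log\alpha$ bits, so

$$I(X;V|Y)\le I(X;U_0|Y)+(\sigma\log\alpha+\delta)\ell. \tag{6}$$

Let $S$ be the memoryless channel that replaces each letter, with probability $\delta$, by a uniformly chosen different letter. Put $\mu_v^+=m_vS$. Given $V=v$, couple $Y^+$ optimally with $Y'\sim m_v$. Data processing gives

$$D(P_{Y^+|V=v}\|\mu_v^+)\le D(P_{Y'Y^+|V=v}\|m_v\times S)\le E[-\log S(Y^+|Y')\mid V=v]\le\delta'\ell. \tag{7}$$

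Here $\delta'=h_2(\delta)+\delta\log B$, and $h_2$ is the binary entropy function. Let $\mu_v$ be the $\mathcal Y^\ell$-marginal of $\mu_v^+$. It is $p$-smooth with $p=\delta/B$, and $D(P_{Y|V=v}\|\mu_v)\le\delta'\ell$.

We next extract decoders from $\mu_v^+$. List the revealed positions in uniformly random order, so that $Y^+$ becomes

$$\big(Y,\ K,\ (I_1,X_{I_1}),\dots,(I_K,X_{I_K})\big).$$

Applying the same operation to $\mu_v^+$ preserves (7). Let $T_j$ be the list of the first $j-1$ pairs. Let $e_{a,j}$ be the expected divergence, given $K=a$, between two conditional laws of $X_{I_j}$: the true law given $(V,Y,a,T_j,I_j)$, and the law under $\mu_V^+$ given $(Y,a,T_j,I_j)$. The chain rule and (7) give

$$\sum_a\Pr\{K=a\}\sum_{j=1}^ae_{a,j}\le\delta'\ell .$$

Draw a pair $(a,j)$, $1\le j\le a$, with probability $\Pr\{K=a\}/(\sigma\ell)$, independently of $(V,X,Y)$. The mean of $e_{a,j}$ is at most $\delta'/\sigma$. The mean of $j-1$ is $E[K(K-1)]/(2\sigma\ell)\le\sigma\ell$.

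Given $(v,a,T_j)$, define a decoder as follows. At positions listed in $T_j$, it outputs a fixed letter. At any other position $i$, it outputs a letter minimizing expected distortion under the law of $X_{I_j}$ that $\mu_v^+$ assigns given $(y,a,T_j,I_j=i)$.

Under the true law, $I_j$ is uniform over the unlisted positions, independently of $(V,X,Y)$. By Pinsker's inequality, the expected distortion at $I_j$ exceeds that of the best estimator based on $(V,Y,T_j,I_j)$ by at most $\sqrt{2e_{a,j}}$. One such estimator is the $I_j$-th letter of $h_0(U_0,Y)$. Summing over positions and averaging over $(a,j)$, the excess distortion is at most

$$\big(\sqrt{2\delta'/\sigma}+\sigma\big)\ell. \tag{8}$$

Let $U$ consist of $\mu_V$ and this decoder. It is a function of $(V,a,T_j)$, so $U\to X\to Y$ and $I(X;U)\le I(X;V)+\sigma\ell\log\alpha$. Moreover,

$$E\log\frac{P_Y(Y)}{\mu_V(Y)}\le-I(V;Y)+\delta'\ell.$$

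By (6), the left side of (4) is thus at most

$$I(X;U_0|Y)+(2\sigma\log\alpha+\delta+\delta')\ell.$$

Together with (8), this proves (4) and (5), on choosing first $\sigma$ and then $\delta$ small.

Finally, $U$ depends on $V$ only through $m_V$. Let $\mathcal L$ contain the pairs arising from all members of $\mathcal P_{\ell,k}$ and all $2^{O(\ell\log\ell)}$ values of $(a,T_j)$. This family does not depend on the source and can be tabulated in time $2^{{\rm poly}(\ell)}$. $\Box$

The exponent in Theorem 1 cannot be independent of $\epsilon$, even when $U_0$ is constant. Consider source letters $(w,z)\in\{\pm1\}^2$. The channel outputs $w$ or an erasure, each with probability $1/2$. The reproduction is a sign $\hat x$, and the distortion is $1\{\hat x\ne z\}$.

**Theorem 2.** *In this model, for every integer $k\ge1$ there is $\epsilon>0$ such that the following holds for all large $\ell$. Suppose that $\mathcal H$ is a family of decoders such that, for every law of $X$, some $\mathcal H$-valued $U$ with $U\to X\to Y$ satisfies*

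$$I(X;U|Y)\le\epsilon\ell,\qquad E\rho(X,U(Y))\le\min_hE\rho(X,h(Y))+\epsilon\ell,$$

*where the minimum is over all decoders. Then $|\mathcal H|>2^{\ell^k}$.*

*Proof.* Implied constants depend only on $k$. Put $m=\lfloor\ell/k\rfloor$, and let $w^1,\dots,w^k$ be disjoint segments of length $m$ of a vector $w$. Let $A$ be an $\ell\times m\times\dots\times m$ array of independent standard Gaussians, and define

$$F_A(w)=m^{-k/2}A(\cdot,w^1,\dots,w^k)\in\mathbb R^\ell.$$

For each $A$, take the source in which $w$ is uniform on $\{\pm1\}^\ell$ and $z={\rm sign}\,F_A(w)$, and take the corresponding $U$. Expectations below include $A$.

Write erasures as zeros. Given $(w,Y)$, the variables $F_A(w)_i$ and $F_A(Y)_i$ are jointly Gaussian, and their correlation tends in probability to $2^{-k/2}$. Comparison with the decoder ${\rm sign}\,F_A(Y)$ gives

$$E\langle z,U(Y)\rangle\ge(c-2\epsilon-o(1))\ell,\qquad c=\tfrac2\pi\arcsin2^{-k/2}. \tag{9}$$

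For fixed $A$, Shearer's inequality gives $H(w|U,Y)\le H(w|U)/2$. Since $H(w|Y)=\ell/2$, it follows that $I(w;U)\le2I(w;U|Y)$. Hence $I(w;A,U)\le2\epsilon\ell$.

Suppose that $|\mathcal H|\le2^{\ell^k}$, so that $I(A;U)\le\ell^k$. Apply (3) conditionally on $U$. This gives a standard Gaussian array $A'$, independent of $U$ and generated from $(A,U)$ with fresh randomness, such that $E|A-A'|^2\le2\ell^k$. By (2), there is a uniform $w'$, independent of $(A,A',U)$, with $E|w-w'|^2\le4\sqrt\epsilon\,\ell$.

Orthogonality of the monomials gives

$$E|F_A(w')-F_{A'}(w')|^2=m^{-k}E|A-A'|^2=O(1).$$

Let $\|A\|$ be the maximum of the multilinear form $A$ on unit vectors. A union bound over nets of the unit spheres gives $E\|A\|^2=O(\ell)$. Also,

$$|F_A(w)-F_A(w')|\le k\|A\|\,|w-w'|/\sqrt m.$$

The same holds for $A'$. Therefore

$$E|F_A(w)-F_{A'}(w)|=O(\epsilon^{1/4}\sqrt\ell+1). \tag{10}$$

Let $\psi(t)$ be $2t/c$ clipped to $[-1,1]$, applied coordinatewise. Each $F_A(w)_i$ is standard Gaussian, so replacing $z$ by $\psi(F_A(w))$ changes the left side of (9) by at most $c\ell/2$. By (10), replacing $A$ by $A'$ then changes it by at most $O(\epsilon^{1/4}\ell)+o(\ell)$.

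Finally, $I(A';w,Y,U)=I(A';w|U)\le2\epsilon\ell$. If $A'$ were independent of $(w,Y,U)$, then $\langle\psi(F_{A'}(w)),U(Y)\rangle$ would conditionally be a sum of $\ell$ independent centered terms in $[-1,1]$. By (1) and Hoeffding's lemma, its actual expectation is at most $2\sqrt\epsilon\,\ell$. Thus $c/2\le O(\epsilon^{1/4})+o(1)$, which is false for small $\epsilon$. $\Box$

## 4. Universality and the Growth Rate of $M$ in Limited Time

We now return to individual sequences.

**Theorem 3 (Direct Theorem).** *For every $W$, $\rho$ and $\epsilon>0$, there are a constant $C$ and a universal code with redundancy $\epsilon$ at every $(n,M)$ such that $M\ge2$ and $n\ge M^C$. Its encoder and decoder run in time at most*

$$n(\log n)^C+2^{(\log2M)^C}.$$

Substituting a growing number of states gives the following.

**Corollary 1.** *For fixed $W$, $\rho$, $\epsilon>0$ and all large $n$, redundancy $\epsilon$ at $(n,M_n)$ is attainable in time $n(\log n)^{O(1)}$ if $\log M_n=(\log n)^{o(1)}$, and in time $2^{(\log n)^{O(1)}}$ if $M_n=n^{o(1)}$.*

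*Proof of Theorem 3.* Let $\eta$ be the reciprocal of a large integer. Put $\ell=\lceil c\log M\rceil$, where $c$ is sufficiently large in terms of $\eta$. The constant $C$ will be chosen last.

*Step 1: Reduction to blocks.* This step is the argument of [5, Theorem 1]. Let $X$ be a uniformly chosen one of the $N=\lfloor n/\ell\rfloor$ consecutive blocks of $x^n$. Let $P$ be its law and $Y$ its side information.

Given machines achieving $(R,\Delta)$, let $U_0$ consist of the decoder state at the start of the block and the codewords emitted during it. The state depends only on the block index and earlier channel outputs, so $U_0\to X\to Y$. Kraft's inequality gives $H(U_0)\le\log M+nR/N$. The first $\ell-d$ reproduction letters of the block are functions of $(U_0,Y)$, so some $h_0$ has expected distortion at most $d+n\Delta/N$.

Replace $R$ by $\min\{R,\log\alpha\}$ and $\Delta$ by $\min\{\Delta,1\}$. Using also the trivial bounds $\ell\log\alpha$ and $\ell$, we get

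$$I(X;U_0|Y)\le\ell(R+\eta),\qquad E\rho(X,h_0(U_0,Y))\le\ell(\Delta+\eta).$$

Theorem 1, with accuracy $\eta$, now supplies an $\mathcal L$-valued $U$ such that

$$I(X;U)-E\log\mu_U(Y)-H(Y)\le\ell(R+2\eta),\qquad E\rho(X,h_U(Y))\le\ell(\Delta+2\eta). \tag{11}$$

The encoder will not need to find $U$.

*Step 2: A greedy partition.* Fix a rational $\lambda\in[0,1/\eta]$. For $x\in\mathcal X^\ell$ and $u\in\mathcal L$, compute an integer $\gamma(x,u)$ that exceeds

$$E[-\log\mu_u(Y)+\lambda\rho(x,h_u(Y))\mid X=x]$$

by an amount in $[0,2]$. By smoothness, these integers lie in a range of size $O(\ell)$.

Initially, every $x$ in the support of $P$ is uncovered. Repeatedly choose $(u,t)$ to minimize $t-\log P(A)$, where

$$A=\{x\text{ uncovered}:\gamma(x,u)=t\}.$$

Make $A$ a cell with label $u$, and give each of its members the price $\pi(x)=t-\log P(A)$. This produces at most $\alpha^\ell$ cells $A_j$, with labels $u_j=(\mu_j,h_j)$. If $J$ is the index of the cell containing $X$, then

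$$E\pi(X)=H(J)+E\gamma(X,u_J).$$

Fix $(u,t)$. Order the support points with $\gamma(x,u)=t$ by the time at which they are covered, breaking ties arbitrarily. Let $T(x)$ be the total probability of $x$ and its successors. These are all uncovered just before $x$ is covered, so $\pi(x)\le t-\log T(x)$. With $\theta=1-1/\ell$, the sum over these points satisfies

$$\sum_xP(x)T(x)^{-\theta}\le\int_0^1z^{-\theta}dz=\ell.$$

Summing over $t$ gives $E_P2^{\theta(\pi(X)-\gamma(X,u))}=O(\ell^2)$ for every $u$. Apply (1) to $P_{X|U=u}$ and average over $u$:

$$\theta\,E[\pi(X)-\gamma(X,U)]\le I(X;U)+O(\log\ell).$$

Since $I(X;U)\le\ell\log\alpha$, we conclude that

$$H(J)+E\gamma(X,u_J)\le I(X;U)+E\gamma(X,U)+O(\log\ell). \tag{12}$$

Define $\bar\mu=\sum_jP(A_j)\mu_j$ and $q(j|y)=P(A_j)\mu_j(y)/\bar\mu(y)$. Since $E\log\bar\mu(Y)\le-H(Y)$, inequalities (11) and (12) give

$$E[-\log q(J|Y)+\lambda\rho(X,h_J(Y))]\le\ell[R+\lambda\Delta+2\eta(1+\lambda)]+O(\log\ell). \tag{13}$$

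*Step 3: Binning.* Changing one letter of $y$ changes $\log q(j|y)$ by at most $2\log(1/p)$. For $x\in A_j$, compute an integer $b(x)$ that exceeds

$$E[-\log q(j|Y)\mid X=x]+\ell^{2/3}$$

by an amount in $[0,2]$. The letters of $Y$ are independent given $x$. By the bounded-differences inequality, $q(j|Y)\ge2^{-b(x)}$ except with probability $\exp(-\Omega(\ell^{1/3}))\le1/\ell$.

Write cell indices as binary vectors of length $m=\lceil\ell\log\alpha\rceil$, and let $G$ be a binary $m\times m$ matrix. A flag bit distinguishes two cases.

- If $b(x)+\lceil\log\ell\rceil\ge m$, send $j$ itself.
- Otherwise, send $b(x)$ in $\lceil\log m\rceil$ bits, followed by the first $b(x)+\lceil\log\ell\rceil$ bits of $Gj$ over $\mathbb F_2$. The decoder selects an index $i$ that matches these bits and has $q(i|y)\ge2^{-b(x)}$, if there is one.

The decoder applies the function belonging to the index it obtains, and outputs a fixed vector if it obtains none.

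At most $2^{b(x)}$ indices pass the threshold. For a uniformly random $G$, the probability of failing to recover $J$ is therefore at most $2/\ell$. Trying all $2^{m^2}$ matrices finds one with this property under $P$.

By (13), the per-letter rate $R_\lambda$ and distortion $\Delta_\lambda$ of this block code satisfy

$$R_\lambda+\lambda\Delta_\lambda\le R+\lambda\Delta+3\eta(1+\lambda). \tag{14}$$

*Step 4: Time-sharing.* Construct these codes for $\lambda=w/(1-w)$, with $w\in\{0,\eta,\dots,1-\eta\}$. All the rates and distortions in (14) lie in $[0,1+\log\alpha]$. Hence, for every $w\in[0,1]$, one of the codes satisfies

$$(1-w)(R_\lambda-R)+w(\Delta_\lambda-\Delta)\le(5+2\log\alpha)\eta.$$

By the minimax theorem, some mixture of the codes has both excesses at most $(5+2\log\alpha)\eta$. A linear program of constant size finds it.

Divide the occurrences of each block value among the codes in these proportions, and prefix each block's message with the index of its code. Rounding affects at most $\alpha^\ell/\eta$ blocks. The last $n-N\ell$ letters are not encoded.

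A header gives, for each code, the matrix $G$ and the label and probability of each cell. It has $\alpha^\ell\,{\rm poly}(\ell)\log n$ bits. For large $c$ and $C$, the header, prefixes, rounding and last letters cost at most $\eta$ per letter in total. Choose $\eta\le\epsilon/(6+2\log\alpha)$.

Designing the codes and tabulating their encoders and decoders takes time $2^{{\rm poly}(\ell)}(\log n)^{O(1)}$. Everything else is counting and table lookup. Increasing $C$ gives the stated bound. $\Box$

The converse shows that the redundancy of a fast code cannot always decay at the LZ rate. Its assumption follows from the randomized exponential time hypothesis.

**Theorem 4 (Converse Theorem).** *Assume that 3SAT instances of size $N$ cannot be decided in randomized time $2^{N^{o(1)}}$. There are a fixed DMC and a fixed distortion measure for which no polynomial-time universal code has redundancy $\epsilon_n=(\log\log n)^{-3}$ at $(n,M_n)$ for all large $n$, where $M_n=\lfloor2^{(\log\log n)^3}\rfloor$.*

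**Discussion.**

1. The growth rate in Theorem 4 lies in the nearly-linear-time range of Corollary 1. For this reference class, every fixed accuracy is attainable quickly, while a slowly improving accuracy is conditionally out of reach.
2. The constant $C$ supplied by our proof is extremely large, so Theorem 3 is not a practical proposal.
3. We do not know whether polynomial time suffices at fixed accuracy for every $M_n=n^{o(1)}$. Theorem 2 rules out achieving this by listing a source-independent family of decoders. It does not rule out other methods.
4. Merhav and Ziv observed that binning is unnecessary when computation is free. Here it has a computational role: it handles the part of the source's structure that is too complicated to appear in $\mathcal L$.

*Proof of Theorem 4.* Set $p=10^{-6}$ and $T=2^{12/p^2}$.

Håstad [20] proved that, for systems of linear equations over $\mathbb F_2$ with three variables per equation, it is NP-hard to distinguish two cases. In a *yes* instance, some assignment satisfies a fraction at least $1-p$ of the equations. In a *no* instance, none satisfies more than $1/2+p$.

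Write a uniformly chosen equation, with its variables in random order, as $(v_1,v_2,v_3,b)$. In a no instance, any three assignments satisfy

$$\Pr\{A_1(v_1)+A_2(v_2)+A_3(v_3)=b\}\le0.9. \tag{15}$$

Otherwise all three cyclic shifts would be satisfied with probability greater than $0.7$. Adding them shows that $A_1+A_2+A_3$ would satisfy that fraction of the system.

*The model.* A source letter is either a bit or a *target* $((t_j,\sigma_j))_{j=1}^3$, where $t_j\in\{1,\dots,T\}$ and $\sigma_j\in\mathbb F_2$. Bits are erased with probability $1/2$, and targets are always erased. A reproduction letter is a triple $(\hat\jmath,\hat t,\hat\sigma)$. Bits incur no distortion. A target incurs distortion $0$, called a *success*, if $(\hat t,\hat\sigma)=(t_{\hat\jmath},\sigma_{\hat\jmath})$, and distortion $1$ otherwise.

*The source.* Given a system of size $N$, represent a pair $(v,t)$ by $\kappa=\Theta(\log N)$ bits, and put $m=\lceil\kappa^{2.1}\rceil$. We hide these pairs by coset coding [21].

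Choose $a$ so that $\Pr\{{\rm Bin}(m,1/2)\le a\}=p+o(1)$. Draw uniform binary matrices $H_0$ and $H_1$ with $m$ columns and with $a$ and $\kappa$ rows. A *sharing* of $(v,t)$ is a uniform $z\in\mathbb F_2^m$ subject to $H_0z=0$ and $H_1z=(v,t)$.

- An erasure pattern is *open* if the erased columns of $H_0$ are independent. The output then determines $(v,t)$.
- It is *closed* if the erased columns of the stacked matrix have rank $a+\kappa$. The unerased bits are then uniform and independent of $(v,t)$.

A pattern with at most $a-\kappa$ erasures is open, and one with at least $a+2\kappa$ is closed, except with probability $2^{-\kappa}$ over the matrices. Since $\kappa=o(\sqrt m)$, with probability $1-o(1)$ the matrices make a random pattern open with probability $p+o(1)$ and closed with probability $1-p+o(1)$. Fix such matrices.

To generate a block $X$, draw $(v_1,v_2,v_3,b)$, independent uniform $t_1,t_2,t_3$, and a uniform triple $\sigma$ with sum $b$. Write independent sharings of the three pairs $(v_j,t_j)$, followed by the target. The block length is $\ell=3m+1$.

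*Yes instances.* Given a good assignment $A$, send $u_j=\sigma_j+A(v_j)$ for $j=1,2$. The decoder puts $u_3=u_1+u_2$. If some pattern $j$ is open, it outputs $(j,t_j,u_j+A(v_j))$. This uses two bits per block and $2^{O(\ell)}$ states. Its success probability is at least

$$(1-p)(3p-3p^2)-o(1)\ge3p-6p^2-o(1). \tag{16}$$

*No instances.* Let $U\to X\to Y$ satisfy $I(X;U|Y)\le2+o(1)$, and consider any decoder.

Given that pattern $j$ is closed, $t_j$ is independent of $Y$, and $I(t_j;U|Y)\le3$. By Fano's inequality, $\hat t=t_j$ then has probability at most $4/\log T$. Successes in which pattern $\hat\jmath$ is closed therefore have total probability at most $p^2$.

Let $e_j$ be the probability that $\hat\sigma\ne\sigma_j$, given that pattern $j$ is open and the other two are closed. Put $e=e_1+e_2+e_3$. Two or more patterns are open with probability at most $3p^2+o(1)$, so

$$\Pr\{\text{success}\}\le p(3-e)+4p^2+o(1). \tag{17}$$

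Suppose that $e\le10^{-4}$. Let $Y^0$ be an output conditioned on three closed patterns, and let $Z$ consist of the equation and the three sharings. Then

$$I(Z,\sigma;U|Y^0)\le\frac{2+o(1)}{1-3p-o(1)}\le2+7p.$$

For each $j$, replace part $j$ of $Y^0$ by a view of the same sharing through a fresh open pattern. Let $\hat\sigma_j$ be the decoder's resulting bit. The triple of these bits equals $\sigma$ with probability at least $1-e$. Since $H(\sigma|Z,Y^0)=2$, Fano's inequality and the chain rule give

$$I(Z;U|Y^0)\le7p+h_2(e)+2e<0.002.$$

Now redraw $U$ from its law given $Y^0$, independently of $Z$. By Pinsker's inequality,

$$\Pr\{\hat\sigma_1+\hat\sigma_2+\hat\sigma_3=b\}\ge1-e-\sqrt{0.002}>0.9.$$

However, given $Y^0$ and the redrawn $U$, the equation retains its original law. Given the equation as well, the three bits are independent, and the law of $\hat\sigma_j$ depends on the equation only through $v_j$. Fixing their randomness contradicts (15).

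Hence $e>10^{-4}=100p$, and (17) gives

$$\Pr\{\text{success}\}\le3p-96p^2+o(1). \tag{18}$$

*The reduction.* Suppose that a code as in the theorem exists. Take $n$ to be a multiple of $\ell$ with $\log\log n=(\log N)^{3/4}+O(1)$. Then $\ell=o(\log M_n)$ and $\ell\epsilon_n\to0$. Run the code on $n/\ell$ independent blocks, with

$$R=2/\ell,\qquad\Delta=(1-3p+7p^2)/\ell.$$

Replace any message longer than $n(R+\epsilon_n)$ by the empty string.

For a yes instance, (16) and the law of large numbers make $(R,\Delta)$ $M_n$-achievable with probability $1-o(1)$. The expected distortion per block is then at most $1-3p+7p^2+o(1)$.

In either case, the message has entropy at most $2+o(1)$ per block. The W–Z converse [6], applied with blocks as letters, gives a variable $U$ with $U\to X\to Y$ and $I(X;U|Y)\le2+o(1)$, and a decoder with the same expected distortion. For a no instance, (18) makes this distortion at least $1-3p+96p^2-o(1)$.

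A constant number of independent simulations distinguishes the two cases. Each takes time ${\rm poly}(n)=2^{N^{o(1)}}$, contradicting the assumption. $\Box$

## Appendix: Proof of Lemma 1

Information is measured in nats here, which only rescales $\delta$. Write $\mathcal N_r$ for the centered Gaussian law with covariance $rI$, and let

$${\rm FI}(\mu\|\nu)=E_\mu|\nabla\ln(\mu/\nu)|^2.$$

We use four known facts. The first three can be found in [22].

**(F1)** Along the heat flow,
$$\tfrac12\int_0^\infty{\rm FI}(\pi*\mathcal N_r\|\nu*\mathcal N_r)\,dr\le D(\pi\|\nu).$$

**(F2)** Let $\pi$ be a smooth positive density with Lipschitz $\nabla\ln\pi$, and let $\omega_t$ be Brownian motion. The diffusion $dZ_t=\nabla\ln\pi(Z_t)dt+\sqrt2\,d\omega_t$ preserves $\pi$. Its laws $\mu_t$ satisfy
$$\int_0^\infty{\rm FI}(\mu_t\|\pi)\,dt\le D(\mu_0\|\pi).$$

**(F3)** If $\kappa>0$ and $\ln\pi(y)+\kappa|y|^2/2$ is concave, then the covariance of $\pi$ is at most $I/\kappa$.

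**(F4)** Let $\nu$ be a product of laws on $[0,B]$, convolved with $\mathcal N_t$. With $c=6(4B^2+t)e^{4B^2/t}$, every $\mu$ satisfies
$$D(\mu\|\nu)\le\tfrac c2\,{\rm FI}(\mu\|\nu),\qquad d_2(\mu,\nu)^2\le c^2\,{\rm FI}(\mu\|\nu).$$
This follows from [23, Corollary 1], tensorization, and the Otto–Villani theorem [24].

We first find a simple law that has small Fisher information relative to the smoothed output.

**Lemma 2.** *Given $B\ge1$, $s\in(0,1]$ and $\eta>0$, there are constants $L,N$ with the following property. Let $Y$ take finitely many values in $[0,B]^\ell$, and put $\nu_t=P_Y*\mathcal N_t$. There are $s'\in[s,2s]$, a smooth positive density $\mu$, and an $L$-Lipschitz map $F:\mathbb R^{N\ell}\to\mathbb R^\ell$ such that, for standard Gaussian $G$,*

$${\rm FI}(\mu\|\nu_{s'})\le\eta\ell,\qquad d_2(\mu,P_{F(G)})^2\le\eta\ell.$$

*Proof.* The Hessian of $\ln\nu_s$ need not be bounded independently of $\ell$, so we begin by regularizing it.

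Write $\nu_s(y)\propto\exp\{\Phi(y)-|y|^2/(2s)\}$, where

$$\Phi(y)=\ln E\exp\{(\langle y,Y\rangle-|Y|^2/2)/s\}.$$

This function is convex and $\Lambda$-Lipschitz, with $\Lambda=B\sqrt\ell/s$. So is its Moreau envelope

$$\Phi_\tau(y)=\min_z\{\Phi(z)+|y-z|^2/(2\tau)\}.$$

Also, $\Phi_\tau(y)-|y|^2/(2\tau)$ is concave, being a minimum of affine functions. By convexity of $\Phi$,

$$a_\tau(y):=\frac{\Phi(y)-\Phi_\tau(y)}\tau=\max_v\left\{\frac{\Phi(y)-\Phi(y-\tau v)}\tau-\frac{|v|^2}2\right\}$$

is nonincreasing in $\tau$. It lies in $[0,\Lambda^2/2]$.

Fix an integer $J$. Telescoping gives a value $\tau\in\{s/2,\dots,s/2^J\}$ with $E_{\nu_s}(a_\tau-a_{2\tau})\le\Lambda^2/(2J)$. Put

$$\Gamma=\Phi-2\Phi_\tau+\Phi_{2\tau}=2\tau(a_\tau-a_{2\tau})\ge0,\qquad\pi\propto\nu_se^{-\Gamma}.$$

Jensen's inequality gives

$$D(\pi\|\nu_s)=-E_\pi\Gamma-\ln E_{\nu_s}e^{-\Gamma}\le E_{\nu_s}\Gamma\le\tau\Lambda^2/J.$$

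By (F1), there is $r\in[\tau/8,\tau/4]$ such that $\pi_r=\pi*\mathcal N_r$ satisfies

$${\rm FI}(\pi_r\|\nu_{s+r})\le16\Lambda^2/J. \tag{A.1}$$

Set $s'=s+r$ and $K=2^{J+3}/s$, so that $1/r\le K$.

Let $A\sim\pi$ and $Z_0=A+\sqrt r\,G_0$, where $G_0$ is an independent standard Gaussian. Up to a constant,

$$\ln\pi(y)=2\Phi_\tau(y)-\Phi_{2\tau}(y)-|y|^2/(2s), \tag{A.2}$$

so $\ln\pi(y)-|y|^2/\tau$ is concave. The conditional law of $A$ given $Z_0$ therefore satisfies (F3) with $\kappa=1/r-2/\tau\ge1/(2r)$. Since

$$\nabla^2\ln\pi_r(y)=r^{-2}\,{\rm Cov}(A|Z_0=y)-r^{-1}I,$$

the vector field $b=\nabla\ln\pi_r$ is $K$-Lipschitz.

Integration by parts gives $E\langle A,-\nabla\ln\pi(A)\rangle=\ell$. By (A.2),

$$E|A|^2\le s\ell+3B\sqrt{\ell\,E|A|^2}.$$

Hence $E|A|^2\le11B^2\ell$, and $I(A;Z_0)\le E|A|^2/(2r)\le6KB^2\ell$.

Run the diffusion with drift $b$ from $Z_0$, and let $\mu_{a,t}$ be the law of $Z_t$ given $A=a$. By (F2), these laws average to $\pi_r$ at every time, and for every $T>0$,

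$$\int_0^TE\,{\rm FI}(\mu_{A,t}\|\pi_r)\,dt\le I(A;Z_0).$$

Write $\nabla\ln(\mu_{a,t}/\nu_{s'})$ as the sum of $\nabla\ln(\mu_{a,t}/\pi_r)$ and $\nabla\ln(\pi_r/\nu_{s'})$. Averaging over $A$ and $t$ and using (A.1), we find $a$ and $t\in(0,T]$ with

$${\rm FI}(\mu_{a,t}\|\nu_{s'})\le\left(\frac{12KB^2}T+\frac{32B^2}{s^2J}\right)\ell.$$

Choose $J$ and then $T$ to make this at most $\eta\ell$, and put $\mu=\mu_{a,t}$.

It remains to construct $F$. Given $A=a$, the diffusion solves

$$Z_v=w(v)+\int_0^vb(Z_u)\,du,\qquad w(v)=a+\sqrt r\,G_0+\sqrt2\,\omega_v.$$

By Grönwall's inequality, the solutions for two inputs $w,w'$ satisfy

$$|Z_t-Z'_t|\le|w(t)-w'(t)|+Ke^{KT}\int_0^t|w(u)-w'(u)|\,du. \tag{A.3}$$

Let $w'$ be $w$ sampled at the multiples of $t/(N-1)$ and held constant in between. Then $Z_t'=F(G)$, where $G$ consists of $G_0$ and the $N-1$ normalized Brownian increments.

The map $G\mapsto w'$ is $\sqrt{1+2T}$-Lipschitz into the supremum norm. By (A.3), $F$ is Lipschitz with constant $L=(1+KTe^{KT})\sqrt{1+2T}$. Also by (A.3),

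$$d_2(\mu,P_{F(G)})\le KTe^{KT}\sqrt{2T\ell/(N-1)}.$$

A sufficiently large $N$ completes the proof. $\Box$

Next we turn $\mu$ into an input law. For $Q'\ll Q$, put

$$\mathcal D(Q',Q)=D(Q'\|Q)-D(Q'W\|QW).$$

**Lemma 3.** *For every DMC and $\delta>0$ there is $k$ such that, for every $\ell$ and every input law $Q$, some $Q'\ll Q$ satisfies $\mathcal D(Q',Q)\le\delta\ell$ and $\bar d(Q'W,\mathcal P_{\ell,k})\le\delta$.*

*Proof.* Apply Lemma 2 to $Y\sim QW$, with $s$ and $\eta$ to be chosen. Let $\tilde W$ be $W$ followed by additive noise $\mathcal N_{s'}$, and put $\nu=Q\tilde W$. Define the joint law

$$\Pi(x,y)=Q(x)\tilde W(y|x)\mu(y)/\nu(y).$$

Its second marginal is $\mu$. Let $Q'$ be its first marginal, and put $\nu'=Q'\tilde W$.

The density of $\Pi(\cdot|x)$ relative to $\tilde W(\cdot|x)$ is proportional to $\mu/\nu$. Consequently,

$$\sum_xQ'(x)\,{\rm FI}\big(\Pi(\cdot|x)\,\|\,\tilde W(\cdot|x)\big)={\rm FI}(\mu\|\nu)\le\eta\ell.$$

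Because the channel is memoryless, (F4) applies to every $\tilde W(\cdot|x)$, with a constant $c$ that can be taken to depend only on $B$ and $s$. Mixing the resulting couplings gives

$$d_2(\mu,\nu')\le c\sqrt{\eta\ell}. \tag{A.4}$$

Fact (F4) also shows that $D(\Pi\|Q'\times\tilde W)$ is finite. By data processing,

$$D(\mu\|\nu)-D(Q'\|Q)=D(\Pi\|Q'\times\tilde W)\ge D(\mu\|\nu').$$

Thus $D(Q'\|Q)\le E_\mu\ln(\nu'/\nu)$. The gradient of $\ln(\nu'/\nu)$ is the difference of two posterior means of $Y$, divided by $s'$, so its norm is at most $B\sqrt\ell/s$. By (A.4) and data processing,

$$D(Q'\|Q)\le D(\nu'\|\nu)+\frac{Bc\sqrt\eta}s\,\ell\le D(Q'W\|QW)+\frac{Bc\sqrt\eta}s\,\ell. \tag{A.5}$$

Furthermore,

$$d_2(Q'W,P_{F(G)})\le\big(\sqrt{2s}+(c+1)\sqrt\eta\big)\sqrt\ell.$$

Clipping $F$ to $[1,B]^\ell$ increases neither this distance nor its Lipschitz constant.

Replace each coordinate of $G$ by a normalized sum of $m$ fair signs. The central limit theorem holds in $d_2$, so the added error is $o_m(1)L\sqrt{N\ell}$. Flipping one of the $mN\ell$ signs changes the output by at most $2L/\sqrt m$. Its vector-valued Fourier coefficients therefore satisfy

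$$\sum_S|S|\,|\hat F_S|^2\le L^2N\ell.$$

Take $k\ge mN$, adding unused signs if necessary. Discarding the terms of degree above $k$ causes mean-square error at most $L^2N\ell/k$. Every scalar coefficient lies in $[-B,B]$. Rounding the remaining ones toward zero to multiples of $(2k\ell)^{-k}$ causes mean-square error at most $2^{-k}\ell$.

Choose $s,\eta,m,k$, in this order, so that the error in (A.5) is at most $\delta\ell$ and the total $d_2$-error is at most $\sqrt{\delta\ell}/2$. None of these choices depends on $\ell$ or $Q$. Rounding to the nearest letter errs only at coordinates with error at least $1/2$, so the resulting $\bar d$-distance is at most $\delta$. $\Box$

*Proof of Lemma 1.* Let $k$ be as in Lemma 3, and let $\mathcal S$ be the compact set of input laws $Q$ with $\bar d(QW,\mathcal P_{\ell,k})\le\delta$. By Lemma 3, it contains every point mass.

Write $\phi(Q)$ for $H(X|Y)$ under the input law $Q$, and let $P$ be the given law of $X$. It suffices to show that $(P,\phi(P)-\delta\ell)$ belongs to

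$$\mathcal K={\rm conv}\{(Q,t):Q\in\mathcal S,\ t\le\phi(Q)\}.$$

Indeed, this gives a finite mixture $P=\sum_v\lambda_vQ_v$ with $Q_v\in\mathcal S$, whose index $V$ satisfies

$$I(X;V|Y)=\phi(P)-\sum_v\lambda_v\phi(Q_v)\le\delta\ell.$$

The set $\mathcal K$ is closed and convex. If the point lies outside it, there is a strictly separating hyperplane. This hyperplane is not vertical, since $P$ is a mixture of point masses. Hence some function $g$ on $\mathcal X^\ell$ satisfies

$$\phi(Q')+E_{Q'}g<\phi(P)+E_Pg-\delta\ell\qquad\text{for all }Q'\in\mathcal S. \tag{A.6}$$

Let $Q$ maximize $\phi(Q)+E_Qg$ over all input laws. On its support, put $\zeta(x)=E[-\ln Q(x|Y)\mid X=x]$, where $Q(x|y)$ is the posterior. For $Q'\ll Q$, the chain rule gives

$$\phi(Q')=E_{Q'}\zeta-\mathcal D(Q',Q).$$

The last term vanishes to second order at $Q'=Q$. Optimality of $Q$ therefore makes $\zeta+g$ constant on its support. For the law $Q'\in\mathcal S$ supplied by Lemma 3,

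$$\phi(Q')+E_{Q'}g=\phi(Q)+E_Qg-\mathcal D(Q',Q)\ge\phi(P)+E_Pg-\delta\ell.$$

This contradicts (A.6). $\Box$

## References

[1] J. Ziv, "Coding theorems for individual sequences," *IEEE Trans. Inform. Theory*, vol. 24, 1978.

[2] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inform. Theory*, vol. 24, 1978.

[3] J. Ziv, "Distortion-rate theory for individual sequences," *IEEE Trans. Inform. Theory*, vol. 26, 1980.

[4] J. Ziv, "Fixed-rate encoding of individual sequences with side information," *IEEE Trans. Inform. Theory*, vol. 30, 1984.

[5] N. Merhav and J. Ziv, "On the Wyner–Ziv problem for individual sequences," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[6] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inform. Theory*, vol. 22, 1976.

[7] S. Jalali, S. Verdú and T. Weissman, "A universal scheme for Wyner–Ziv coding of discrete sources," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

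[8] A. Reani and N. Merhav, "Efficient on-line schemes for encoding individual sequences with side information at the decoder," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[9] F. Dupuis, W. Yu and F. M. J. Willems, "Blahut–Arimoto algorithms for computing channel capacity and rate-distortion with side information," *Proc. ISIT*, 2004.

[10] P. Koulgi, E. Tuncel, S. L. Regunathan and K. Rose, "On zero-error source coding with decoder side information," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[11] T. Austin, "Multi-variate correlation and mixtures of product measures," arXiv:1809.10272.

[12] R. Eldan and R. Gross, "Decomposition of mean-field Gibbs distributions into product measures," arXiv:1708.05859.

[13] K. Marton and P. C. Shields, "The positive-divergence and blowing-up properties," *Israel J. Math.*, vol. 86, 1994.

[14] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

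[15] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim and M. Zhang, "Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo," arXiv:2202.05214.

[16] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inform. Theory*, vol. 62, 2016.

[17] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, vol. 19, 2008.

[18] E. Halperin and R. M. Karp, "The minimum-entropy set cover problem," *Theoret. Comput. Sci.*, vol. 348, 2005.

[19] M. Raginsky and I. Sason, "Concentration of measure inequalities in information theory, communications, and coding," *Found. Trends Commun. Inform. Theory*, vol. 10, 2013.

[20] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, 2001.

[21] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Labs. Tech. J.*, vol. 63, 1984.

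[22] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[23] H.-B. Chen, S. Chewi and J. Niles-Weed, "Dimension-free log-Sobolev inequalities for mixture distributions," *J. Funct. Anal.*, vol. 281, 2021; arXiv:2102.11476.

[24] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, vol. 173, 2000.
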